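# The optimal rate of decentralised learning in sparse potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly networked agents can learn an equilibrium of a potential game when the guarantee may not depend on the size of the network. Progress is measured by the fraction of agents who could gain more than $\varepsilon$ by deviating from the current mixed strategy profile. We fix sufficiently large bounds on neighbourhood size and number of actions, and a sufficiently small $\varepsilon$. With unknown noisy rewards, a better-reply rule brings this fraction below $\delta$ in $O(1/\delta)$ expected rounds. We prove that every decentralised rule needs $\Omega(1/\delta)$ rounds on some network of size $2^{O(1/\delta)}$. This holds even if agents know their own rewards, share random bits, and have unlimited computation and communication with their neighbours. If the guarantee is required in a prescribed round $T$, and the agents share only a random signal with $k$ values, the optimal worst-case expected fraction is $\Theta(1/T+1/k)$. For polynomial-time agents the exponent remains optimal on networks of polynomial size unless $\mathrm{NP}=\mathrm{RP}$: with $N$ agents, a fraction below $N^{-a}$ cannot be guaranteed in $N^{b}$ rounds for any $0<b<a\le1$.

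**Key words.** Potential games, learning in games, graphical games, convergence rates, lower bounds.

**AMS subject classifications.** 91A26, 91A43, 68W15, 68Q17

## 1. Introduction.

A common way to control a large distributed system is to align each component's reward with a global objective and let the components learn. The result is a potential game [Monderer and Shapley, 1996]. Chapman, Leslie, Rogers and Jennings [2011] showed that equilibria of such games can be learned when rewards are unknown and observed with noise. They also showed that sparse interaction makes the estimation problem local. Their exploration schedule depends on the size of a neighbourhood, and not on the number of agents.

Their theorems are asymptotic, however, and treat one game at a time. A designer also needs to know how long a very large system must run before nearly all of its agents are close to a best response, and whether a more elaborate algorithm would shorten the wait. Estimation errors of a fixed size can be made exponentially unlikely in the number of rounds, so one might hope that departures from equilibrium can be removed as quickly.

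We show that they cannot, and identify the optimal rate. Call an agent *dissatisfied* if it can gain more than $\varepsilon$ by deviating. Rewards lie in $[0,1]$, neighbourhoods have at most $J$ members, and agents have at most $m$ actions. In the lower bounds, $J$ and $m$ are sufficiently large absolute constants and $\varepsilon$ is a sufficiently small one. Our results are as follows.

1. With unknown noisy rewards, a better-reply rule makes the expected dissatisfied fractions summable over time, uniformly in the number of agents (Theorem 4.2). This follows from standard arguments and serves as the benchmark.
2. No decentralised rule can guarantee more. Every non-increasing sequence of length $T$ and sum at most one is, up to an absolute constant, a lower bound on the dissatisfied fractions in some game with $2^{O(T)}$ agents (Theorem 5.3). The optimal time to reach a fraction below $\delta$ is therefore $\Theta(1/\delta)$. No computational assumption is used.
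3. If the guarantee must hold in a prescribed round $T$, and the agents share a $k$-valued random signal, the optimal expected fraction is $\Theta(1/T+1/k)$ (Corollary 5.6). In particular, without shared randomness no rule converges uniformly in the size of the network.
4. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time rule can guarantee a fraction below $N^{-a}$ within $N^b$ rounds in $N$-agent games, for any $0<b<a\le1$ (Theorem 6.5). Better replies need only $O(N^a)$ rounds.

All the lower bounds allow mixed strategies, so they cover the beliefs of fictitious play and the iterates of gradient methods. They also hold for weighted coverage games with marginal contribution rewards, although the networks involved are not geometric.

Results 2 and 4 share a mechanism. The network consists of layers, and a good convention spreads through them from one end. Agents far from that end cannot discover the convention for themselves, and the front cannot come to rest between the ends. With about $T$ layers, a front therefore survives for $T$ rounds.

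Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves the upper bound, and Sections 5 and 6 prove the lower bounds. Section 7 transfers these to coverage games, and Section 8 concludes.

## 2. Related work.

Our model is that of Chapman et al. [2011], who combine reward estimation with fictitious play and adaptive play. Marden et al. [2009] give payoff-based rules that tolerate noise. Finite-time upper bounds are usually obtained by charging dissatisfaction to growth of the potential; see Chien and Sinclair [2011], and Dong et al. [2024] for bandit feedback. Section 4 applies this argument to better replies with inertia [Young, 2004]. Stronger conclusions are known on networks of slow growth [Babichenko and Tamuz, 2016], and for coordination games on amenable networks [Hutchcroft et al., 2026].

Several lower bounds concern particular dynamics, including fictitious play [Panageas et al., 2023] and follow-the-regularised-leader [Anagnostides et al., 2026]. The computational hardness result of Babichenko and Rubinstein [2021] concerns exponentially small error. Here the error is constant and the centralised problem is easy.

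The closest work is in the LOCAL model of distributed computing [Linial, 1992]. Balliu et al. [2025] show that local optima of bounded-degree local potential problems can be found in $O(\log^6N)$ rounds, given unlimited computation and message size. The lower bounds that they record for locally optimal cuts at bounded degree are $\Omega(\log N)$ for deterministic algorithms and $\Omega(\log\log N)$ for randomised ones. These bounds require every agent to be satisfied. They also say nothing about mixed equilibria, since uniform play is an equilibrium of every cut game. We bound the *fraction* of dissatisfied agents, do so tightly, and allow mixed play. The algorithm of Balliu et al. also shows that some computational restriction is needed in Theorem 6.5.

Our proofs borrow several ideas. A convention spreading from a seed is the contagion of Morris [2000], and hiding global structure in graphs of large girth goes back to Linial [1992]. The interpolation in Theorem 5.5 follows the overlap-gap method of Gamarnik and Sudan [2017]. Coupled copies of a system with a pinned boundary come from coding theory [Kudekar et al., 2011], where Yedla et al. [2014] exclude stationary fronts by shifting them. Their fronts are scalar and monotone, whereas Lemma 6.3 treats non-monotone fronts in any dimension. Finally, our conclusion parallels the optimality of gradient descent for finding stationary points, proved in an oracle model by Carmon et al. [2020].

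## 3. Background.

### 3.1. Sparse potential games.

There are $N$ agents on the vertices of an undirected network. Agent $i$ has a finite action set and a mean reward $r_i(a)\in[0,1]$ that depends only on its own action and those of its neighbours [Kearns et al., 2001]. We call this function its *table*. A function $P$ is a *potential* if every unilateral change of action alters $P$ and the deviator's reward by the same amount. Changing one action at a time shows that
$$\max P-\min P\le N. \tag{3.1}$$
Let $\mathcal G(J,m)$ be the class of such potential games in which each agent has at most $J-1$ neighbours and at most $m$ actions.

For a profile $\pi$ of independent mixed strategies, put
$$\operatorname{gap}_i(\pi)=\max_{a_i}r_i(a_i,\pi_{-i})-r_i(\pi),\qquad D_\varepsilon(\pi)=\frac1N\bigl|\{i:\operatorname{gap}_i(\pi)>\varepsilon\}\bigr|.$$
Thus $\pi$ is an $\varepsilon$-Nash equilibrium exactly when $D_\varepsilon(\pi)<1/N$. The average gap over any set of agents is at most $\varepsilon$ plus the dissatisfied fraction of that set.

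### 3.2. Unknown noisy rewards and local rules.

For the upper bound, agents do not know their tables. In each round, agent $i$ sees its neighbours' actions and receives $r_i(a)+e_i$. The noise terms are independent of each other and of the preceding play, with mean zero and variance at most one.

For the lower bounds we allow much more.

DEFINITION 3.1. *In a* local rule*, each agent knows its identity, the network, all action sets and its own table. It has a private random string and access to a public one. In round $t$ it exchanges arbitrary messages with its neighbours and reports a mixed strategy $\pi_i^t$. The rule is* polynomial-time *if all agents run one program whose time per round is polynomial in $N$, $t$ and the encoding length of a table.*

We use only the following consequence.

**Locality.** Given the network, the action sets and the public string, $\pi_i^t$ is determined by the tables and private strings of the agents within distance $t$ of $i$.

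Every rule for unknown noisy rewards gives a local rule, since actions can be sent as messages and rewards can be simulated. The report may be the agent's current strategy, its empirical frequencies, or any other function of its information.

### 3.3. Problem definition.

Let $\tau_\delta$ be the first round in which $D_\varepsilon(\pi^t)<\delta$. We seek the best bounds on $\tau_\delta$, and on $D_\varepsilon(\pi^T)$ for a prescribed $T$, that a rule can guarantee throughout $\mathcal G(J,m)$. Auxiliary symbols are local to each section.

## 4. Better replies with learned reward functions.

Fix $\varepsilon\in(0,1)$ and put $\xi=\varepsilon/16$, $\eta=\varepsilon/(4J)$ and $q=\varepsilon/(32J)$.

DEFINITION 4.1. *In the* learned better-reply rule*, each agent keeps a baseline action, initially arbitrary, and proceeds as follows.*

- *In even rounds it plays its baseline. In odd rounds it plays a uniformly random action with probability $\eta$, and its baseline otherwise.*
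- *For each joint action of its neighbourhood, it divides the rewards observed so far into consecutive blocks of length $\lceil4/\xi^2\rceil$. Its estimate is a median of the completed block means, or zero if there are none.*
- *After an even round it is* willing *if, against the actions just observed, some action has an estimate exceeding that of its baseline by more than $\varepsilon/4$. With probability $q$, a willing agent replaces its baseline by an action of highest estimate.*

Here $\pi^t$ is the mixed profile actually used in round $t$. The rule needs no messages and no public randomness.

THEOREM 4.2. *There is a constant $C=C(J,m,\varepsilon)$ such that, in every game in $\mathcal G(J,m)$ with unknown noisy rewards, this rule satisfies*
$$\sum_{t\ge1}\mathbb E\,D_\varepsilon(\pi^t)\le C,\qquad\text{and hence}\qquad \mathbb E\,\tau_\delta\le1+C/\delta .$$

*Proof.* Call an agent *accurate* if all its estimates are within $\xi$ of the truth. By Chebyshev's inequality, a block mean errs by more than $\xi$ with conditional probability at most $1/4$, given the earlier blocks. The median of $h$ blocks therefore errs with probability at most $e^{-h/8}$.

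Each odd round samples a given local joint action with conditional probability at least $(\eta/m)^J$. By a Chernoff bound, the number of its completed blocks grows linearly in time, except with exponentially small probability. A union bound over block counts and local joint actions shows that the probability of inaccuracy decays exponentially in time. Each agent is thus inaccurate after at most $C_0(J,m,\varepsilon)$ even rounds in expectation.

Let $U_h$ be the set of agents who are accurate and willing after round $2h$. Apply the ensuing baseline changes one at a time. Each alters the potential by at least $-1$. If $i\in U_h$ changes and none of its neighbours does, then $i$ contributes at least $\varepsilon/4-2\xi=\varepsilon/8$. Some neighbour changes with probability at most $Jq$, independently of $i$. The expected contribution of $i$ is therefore at least
$$q(\varepsilon/8-2Jq)=q\varepsilon/16 .$$
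An inaccurate agent contributes at least $-q$ in expectation. By (3.1),
$$\frac{q\varepsilon}{16}\sum_h\mathbb E|U_h|\le N+qC_0N .$$

Rounds $2h-1$ and $2h$ have the same baselines, and exploration changes a gap by at most $2J\eta=\varepsilon/2$. An agent dissatisfied in either round thus has gap above $\varepsilon/2$ at the baseline profile. After round $2h$ it is either inaccurate or a member of $U_h$. Summing gives the first claim. The second follows from $\delta(\tau_\delta-1)\le\sum_tD_\varepsilon(\pi^t)$. □

## 5. Lower bounds for arbitrary local rules.

Throughout this section $\varepsilon=1/400$. The lower bounds remain true for any smaller tolerance.

### 5.1. Review of Ramanujan graphs.

Fix a prime $p>10^4$ with $p\equiv1\pmod4$, and put $d=p+1$ and $\lambda=1/50$. Lubotzky, Phillips and Sarnak [1988] construct connected $d$-regular bipartite graphs $H$ with sides $V_0,V_1$ of size $n$ and girth $\Omega(\log n)$. All their eigenvalues other than $\pm d$ have modulus at most $2\sqrt p<\lambda d$. By the prime number theorem for arithmetic progressions, $n$ can be chosen above any given number and within a constant factor of it.

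We need two standard consequences of the eigenvalue bound. Bars denote averages of entries. For $y\in[0,1]^{V_0}$ and $y'\in[0,1]^{V_1}$,
$$\frac1{dn}\sum_{uv\in E(H)}y_uy'_v\ \ge\ \bar y\,\bar y'-\frac\lambda4 . \tag{5.1}$$
For $y\in[0,1]^{V_0\cup V_1}$,
$$\frac1{dn}\sum_{uv\in E(H)}y_uy_v\ \le\ \bar y^2+\lambda\bar y . \tag{5.2}$$
Both follow on separating each vector into its mean and an orthogonal part, whose mean square is at most $\min(1/4,\bar y)$.

### 5.2. A game with a hidden convention.

We use the *labels* $0,1,\dots,50$. Give each edge $uv$ of $H$ a permutation $\phi_{uv}$ of the labels that fixes $0$, with $\phi_{vu}=\phi_{uv}^{-1}$. Labels $a_u$ and $a_v$ *match* if $a_v=\phi_{uv}(a_u)$.

LEMMA 5.1. *The permutations can be chosen so that every assignment of non-zero labels matches at most a fraction $1/25$ of the edges.*

*Proof.* Choose them independently and uniformly. A fixed assignment matches each edge independently with probability $1/50$. By Hoeffding's inequality, it exceeds the stated fraction with probability at most $e^{-dn/1250}\le e^{-8n}$. There are only $50^{2n}<e^{8n}$ assignments. □

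Fix such permutations. The *chain of length $L$* has layers $1,\dots,L$ of $n$ agents each, where layer $\ell$ is a copy of $V_{\ell\bmod2}$. Consecutive layers are joined by the edges of $H$.

An agent may play a label or stay idle. Staying idle pays $1/4$. A label pays $1/(2d)$ for each neighbour playing the matching label. In layer 1, label $0$ pays an additional $1/2$, as though there were a layer 0 in which everyone played $0$.

Rewards lie in $[0,1]$. A potential is obtained by counting each matched edge once, with weight $1/(2d)$, and adding the idle payments and bonuses. The chain therefore belongs to $\mathcal G(J_0,m_0)$, with $J_0=2d+1$ and $m_0=52$.

LEMMA 5.2. *If a mixed profile of the chain has at most $n/400$ dissatisfied agents, then the average probability of label $0$ is at least $3/4$ in every layer.*

*Proof.* The average gap in each layer is at most $\gamma=1/200$. Let $x_\ell$, $w_\ell$ and $s_\ell$ be the average probabilities in layer $\ell$ of label $0$, of a non-zero label, and of staying idle. Put $x_0=1$, and suppose inductively that $x_{\ell-1}\ge3/4$.

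By Lemma 5.1, in any pure profile at most $2dn/25$ edges at layer $\ell$ are matched with non-zero labels. Such labels therefore contribute at most $1/25$ to the layer's average reward. Consider for each agent the unilateral deviation that moves all its probability on non-zero labels to the idle action. Averaging the gains gives
$$\gamma\ge w_\ell/4-1/25 .$$

Next consider the deviation that moves all idle probability to label $0$. Counting only matches with layer $\ell-1$, (5.1) gives
$$\gamma\ \ge\ \frac12\Bigl(s_\ell x_{\ell-1}-\frac\lambda4\Bigr)-\frac{s_\ell}4\ \ge\ \frac{s_\ell-\lambda}8 .$$
Hence $1-x_\ell=w_\ell+s_\ell\le12\gamma+4/25+\lambda=0.24$, completing the induction. □

### 5.3. The optimal rate.

We now rename the labels so that distant agents cannot tell which one is $0$.

THEOREM 5.3. *Let $g(1)\ge\dots\ge g(T)>0$ have sum at most one. For every local rule there is a game in $\mathcal G(J_0,m_0)$ with $2^{O(T)}$ agents in which, with probability at least $0.99$,*
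$$D_\varepsilon(\pi^t)\ge g(t)/1600\qquad\text{for all }t\le T .$$

*Proof.* Put $M=T(T+2)$ and $g(T+1)=0$. Choose $H$ with girth greater than $2T+2$ and
$$800MTd^{2T+3}\le n\le2^{O(T)} .$$
For each $h\le T$, take $\lceil M(g(h)-g(h+1))\rceil$ disjoint chains of length $h+2$. There are at most $2M$ chains. The total number of layers is at most
$$M\Bigl(\sum_hg(h)+2g(1)\Bigr)+\sum_{h\le T}(h+2)\le4M .$$
For each $t\le T$, at least $Mg(t)$ chains have length at least $t+2$.

For every vertex $u$ of $H$, choose an independent uniform permutation $\rho_u$ of all 51 labels. Every copy of $u$ renames label $a$ as $\rho_u(a)$. This does not change the network or the action sets. Outside layer 1, the table of a copy of $u$ depends on the renaming only through the permutations
$$\phi'_{uv}=\rho_v\phi_{uv}\rho_u^{-1},\qquad uv\in E(H).$$

Fix all the rule's random strings, a round $t\le T$, and a chain of length $L\ge t+2$. For the copy of $u$ in its last layer, let $Y_u$ be the probability that its round-$t$ report assigns to $\rho_u(0)$.

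This agent is more than $t$ steps from layer 1. By locality, its report depends only on the permutations $\phi'$ on edges meeting the radius-$t$ ball around $u$ in $H$. By the girth bound, these edges form a tree. Exposing the $\rho_v$ outwards from $u$ shows that, given $\rho_u$, these permutations are independent and uniform. The report is therefore independent of $\rho_u$, and $\mathbb EY_u=1/51$.

Moreover, $Y_u$ depends only on the $\rho_v$ within distance $T+1$ of $u$. It is thus independent of $Y_{u'}$ for all but at most $d^{2T+3}$ vertices $u'$. Chebyshev's inequality gives
$$\Pr(\bar Y\ge3/4)\le4d^{2T+3}/n .$$
By a union bound, with probability at least $0.99$ we have $\bar Y<3/4$ for all these rounds and chains simultaneously. Lemma 5.2 then gives more than $n/400$ dissatisfied agents in each, so
$$D_\varepsilon(\pi^t)\ge\frac{Mg(t)\,n/400}{4Mn}=\frac{g(t)}{1600}.$$
This bound holds for every choice of the random strings. By averaging, some fixed renaming gives the same probability bound over the strings. □

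COROLLARY 5.4. *Fix $J\ge J_0$, $m\ge m_0$ and a tolerance at most $1/400$. As $\delta\to0$, the least worst-case value of $\mathbb E\tau_\delta$ over $\mathcal G(J,m)$ is $\Theta(1/\delta)$. This holds both for local rules and for rules that use only noisy rewards and observed actions.*

*Proof.* Apply Theorem 4.2, and Theorem 5.3 with $T=\lfloor1/(1600\delta)\rfloor$ and $g\equiv1/T$. □

### 5.4. Deadlines and public randomness.

Theorem 4.2 says that most rounds are good, but does not say which. Without public randomness, no particular round can be guaranteed.

THEOREM 5.5. *For every local rule that uses no public randomness, and every $T$, there is a game in $\mathcal G(J_0,2)$ with $2^{O(T)}$ agents in which $\mathbb E D_\varepsilon(\pi^T)\ge1/100$.*

*Proof.* Take $H$ itself as the network, with $N=2n\ge800d^{2T+1}$. The actions are $0$ and $1$. Each agent earns one third of the fraction of its neighbours who play the same action. Agents in a set $S$ earn a further $2/3$ for playing an action $c$. This is a potential game.

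Let $y_i$ be the probability that $\pi_i^T$ assigns to the action other than $c$. Choose $c$ so that $\mathbb E\bar y\ge1/2$ when $S$ is empty. By switching to $c$, agent $i$ gains
$$\frac{y_i}3\Bigl(1-\frac2d\sum_{j\sim i}y_j+2\cdot\mathbf 1\{i\in S\}\Bigr).$$
By (5.2), the average gap is at least $\bar y(1-2\bar y-2\lambda)/3$ for every $S$. This is at least $0.03$ when $\bar y\in[0.15,0.35]$.

When $S$ contains all agents, the average gap is at least $\bar y/3$. If $\mathbb E\bar y\ge1/4$ in that game, its expected average gap is at least $1/12$.

Otherwise, add agents to $S$ one at a time. Each addition changes one table, so by locality it changes $\mathbb E\bar y$ by at most $d^{T+1}/N\le1/20$. Some $S$ therefore has $|\mathbb E\bar y-1/4|\le1/20$. Reports of agents more than $2T$ apart are independent, so $\operatorname{Var}\bar y\le d^{2T+1}/N\le1/800$. Hence $\bar y\in[0.15,0.35]$ with probability at least $1/2$.

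In either case the expected average gap is at least $0.015$, and $\mathbb ED_\varepsilon(\pi^T)\ge0.015-\varepsilon\ge1/100$. □

COROLLARY 5.6. *Fix $J$, $m$ and the tolerance as in Corollary 5.4. Among local rules whose public string takes at most $k$ values, the least worst-case value of $\mathbb ED_\varepsilon(\pi^T)$ is $\Theta(1/T+1/k)$.*

*Proof.* For the upper bound, run the rule of Section 4, and freeze all reports at a public round chosen uniformly from $1,\dots,\min(k,T)$. Theorem 5.3 gives the lower bound $\Omega(1/T)$. Some value of the public string has probability at least $1/k$. Applying Theorem 5.5 to the rule conditioned on that value gives $\Omega(1/k)$. □

## 6. Lower bounds for polynomial-time rules.

The convention of Section 5 stays hidden only while agents see a tree, which lasts for $O(\log N)$ rounds. For longer horizons we replace it by the solution of a hard constraint system. Such a system may have many local optima close to its solution, so we need a different argument to show that the front cannot stop.

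### 6.1. Review of stable constraint systems.

DEFINITION 6.1. *A system $\Phi$ of constraints on $w$ Boolean variables is* $B$-bounded *if each constraint involves at most $B$ variables and each variable occurs in at most $B$ constraints. It is* $\alpha$-stable *if it has a solution $z$ such that every assignment $x$ violates at least $\alpha\|x-z\|_1$ constraints.*

THEOREM 6.2 (Paradise [2020], with Valiant and Vazirani [1986]). *There are an integer $B$ and a rational $\alpha\in(0,1]$ such that every language in $\mathrm{NP}$ has a randomised polynomial-time map to $B$-bounded systems with the following properties. Non-members are sent to unsatisfiable systems. Members are sent to $\alpha$-stable systems with at least inverse polynomial probability.*

This follows from the statement posed as Hypothesis 1 by Friggstad et al. [2019] and proved by Paradise. That statement uses fractions of constraints and variables. Passing to counts loses at most a factor $B$, since uniqueness of the solution forces every variable to occur in some constraint.

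For $x\in[0,1]^w$, let $V(x)$ be the expected number of violated constraints when the variables are independently true with probabilities $x_j$. Then $V$ is a sum of multilinear terms with values in $[0,1]$, one for each constraint. Hence $|\partial_jV|\le B$ and $\sum_{j'}\sup|\partial_j\partial_{j'}V|\le2B^2$. In particular,
$$|V(y)-V(x)-\langle\nabla V(x),y-x\rangle|\le B^2\|y-x\|_2^2 . \tag{6.1}$$
If $\Phi$ is $\alpha$-stable, taking expectations gives
$$V(z)=0,\qquad V(x)\ge\alpha\|x-z\|_1 . \tag{6.2}$$

### 6.2. A cost function with one stationary point.

Set
$$\Lambda=2B+4,\qquad\theta=\frac\alpha{8\Lambda},\qquad s=\frac1{1-\theta}\in(1,2).$$
Choose a rational $\kappa\in(0,1/2]$ so small that $(4B^2\Lambda/\alpha)(4\kappa)^{s-1}\le1$, and put
$$K=\frac{4B^2\Lambda}{\alpha\kappa},\qquad\eta=\frac{\alpha\kappa}8,\qquad\psi(u)=\frac Ks|u|^s .$$
These choices depend only on $B$ and $\alpha$.

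Given a *seed* $x_0\in\{0,1\}^w$, define the cost of $x=(x_1,\dots,x_L)\in[0,1]^{wL}$ by
$$F(x)=\sum_{\ell=1}^L\Bigl(V(x_\ell)+\sum_{j=1}^w\psi(x_{\ell,j}-x_{\ell-1,j})\Bigr).$$
Call $x$ *$\eta$-stationary* if, for every coordinate $i=(\ell,j)$ and every $y\in[0,1]$,
$$\partial_iF(x)\,(y-x_i)\ge-\eta\,|y-x_i| . \tag{6.3}$$

LEMMA 6.3. *Let $\Phi$ be $B$-bounded and $\alpha$-stable with solution $z$, and let $x_0=z$. For every $L$, any $\eta$-stationary point of $F$ has $x_1=\dots=x_L=z$.*

The proof tests (6.3) in two directions. Moving each layer towards its predecessor shows that distance from $z$ requires a large coupling cost. Moving each layer towards $z$ bounds the coupling cost by that distance. Taking $s$ close to one makes the two bounds incompatible.

*Proof.* Reflect coordinates so that $z=0$. Put $u_\ell=x_\ell-x_{\ell-1}$ for $\ell\le L$, and $u_{L+1}=0$. Let $p_\ell=\psi'(u_\ell)$, applied coordinatewise. The gradient of $F$ in layer $\ell$ is $\nabla V(x_\ell)+p_\ell-p_{\ell+1}$. With $\beta=1-\kappa\ge1/2$, define
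$$E_\ell=\|x_\ell\|_1,\quad W_\ell=\langle p_\ell,u_\ell\rangle=K\|u_\ell\|_s^s,\quad E=\sum_{\ell=1}^L\beta^\ell E_\ell,\quad W=\sum_{\ell=1}^L\beta^\ell W_\ell .$$

*First direction.* Apply (6.3) with $y=x_{\ell-1,j}$ and sum over $j$:
$$\langle\nabla V(x_\ell),u_\ell\rangle\le\langle p_{\ell+1},u_\ell\rangle-W_\ell+\eta\|u_\ell\|_1 .$$
Young's inequality gives $\langle p_{\ell+1},u_\ell\rangle\le\theta W_{\ell+1}+(1-\theta)W_\ell$. Also $\|u_\ell\|_2^2\le W_\ell/K$, because $s<2$ and the entries of $u_\ell$ lie in $[-1,1]$. By (6.1),
$$V(x_\ell)-V(x_{\ell-1})\le\theta(W_{\ell+1}-W_\ell)+\eta(E_\ell+E_{\ell-1})+\frac{B^2}KW_\ell .$$
Summing from the first layer and using (6.2), we obtain
$$\alpha E_\ell\le\theta W_{\ell+1}+\sum_{h=1}^{\ell}\Bigl(2\eta E_h+\frac{B^2}KW_h\Bigr).$$
Multiply by $\beta^\ell$ and sum over $\ell$. Since $W_{L+1}=0$,
$$\alpha E\le2\theta W+\frac{2\eta}\kappa E+\frac{B^2}{\kappa K}W=\frac\alpha4E+\frac\alpha{2\Lambda}W . \tag{6.4}$$

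*Second direction.* Apply (6.3) with $y=0$. As $|\partial_jV|\le B$ and $\eta\le1$,
$$\langle p_\ell-p_{\ell+1},x_\ell\rangle\le(B+1)E_\ell .$$
Multiply by $\beta^\ell$ and sum by parts, using $x_0=0$ and $p_{L+1}=0$:
$$W\le(B+1)E+\kappa\sum_{\ell=2}^L\beta^{\ell-1}\langle p_\ell,x_{\ell-1}\rangle . \tag{6.5}$$
For any scalar $u$ and any $y\in[0,1]$,
$$\kappa|\psi'(u)|\,y\le y+\tfrac14u\psi'(u).$$
Indeed, if $|u|\ge4\kappa$, the second term on the right suffices. Otherwise $\kappa|\psi'(u)|\le\kappa K(4\kappa)^{s-1}\le1$, and the first suffices.

The last term of (6.5) is therefore at most $E+W/(4\beta)\le E+W/2$, which gives $W\le\Lambda E$. Substituting in (6.4) yields $\alpha E\le\frac34\alpha E$. Hence $E=0$. □

### 6.3. From stationary points to mixed equilibria.

Fix an integer $R$ and a tolerance $\varepsilon_1$, to be chosen below. The game $\Gamma(\Phi,x_0,L)$ has one agent for each coordinate $(\ell,j)$, with actions $0,1/R,\dots,1$. Two agents are neighbours if they occur together in a constraint term or a coupling term of $F$.

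Put $M=B+2K$. Agent $i$ receives $1-c_i(a)/M$, where $c_i$ is the sum of the terms of $F$ that involve $i$. To make the tables rational, we replace the finitely many values of $\psi$ that occur by rationals in $[0,K]$, with error at most $\varepsilon_1$.

The correspondingly rounded function $-F/M$ is a potential. The game lies in $\mathcal G(J_1,m_1)$, where $J_1=B^2+3$ and $m_1=R+1$. The seed affects only the tables in layer 1.

LEMMA 6.4. *The constants $R$ and $\varepsilon_1>0$ can be chosen, depending only on $B$ and $\alpha$, so that the following holds. If $\Phi$ is $B$-bounded and $\alpha$-stable with solution $z$, then every mixed $\varepsilon_1$-Nash equilibrium of $\Gamma(\Phi,z,L)$ has $\mathbb E|a_{\ell,j}-z_j|<1/2$ for all $\ell$ and $j$.*

*Proof.* Draw $a$ from the equilibrium. For $y\in[0,1]$, put $f_i(y)=\mathbb EF(y,a_{-i})$. This function is $M$-Lipschitz. It is also strongly convex with modulus $\mu=K(s-1)$, since $V$ is affine in each coordinate and $\psi$ has that modulus on $[-1,1]$. Let $x_i$ be its minimiser on $[0,1]$.

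Allowing for the grid and the rounding, the equilibrium condition gives
$$\mathbb Ef_i(a_i)\le f_i(x_i)+(M+4)\varepsilon_1+M/R .$$
Strong convexity and Jensen's inequality then yield
$$\mathbb E|a_i-x_i|\le\zeta:=\Bigl(\frac2\mu\bigl((M+4)\varepsilon_1+M/R\bigr)\Bigr)^{1/2}.$$

Now $f_i'(x_i)=\mathbb E\,\partial_iF(x_i,a_{-i})$, and $|\psi'(u)-\psi'(v)|\le2K|u-v|^{s-1}$. The second-derivative bound on $V$ and Jensen's inequality give
$$|f_i'(x_i)-\partial_iF(x)|\le2B^2\zeta+4K\zeta^{s-1}.$$
Choose $R$ and $\varepsilon_1$ so that the right side is at most $\eta$ and $\zeta<1/2$. Since $f_i'(x_i)(y-x_i)\ge0$ for all $y\in[0,1]$, the point $x$ is $\eta$-stationary. Lemma 6.3 gives $x_{\ell,j}=z_j$. □

### 6.4. The optimal exponent.

THEOREM 6.5. *Let $0<b<a\le1$. Suppose that, in every game in $\mathcal G(J_1,m_1)$ with rational tables and sufficiently many agents $N$, some fixed polynomial-time local rule satisfies*
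$$\Pr\bigl(D_{\varepsilon_1}(\pi^t)<N^{-a}\text{ for some }t\le N^b\bigr)\ge1/2 .$$
*Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* By slightly decreasing $a$ and increasing $b$, we may assume that both are rational. Put $\gamma=1-b/a$. Given a $B$-bounded system $\Phi$ on $w$ variables, take $L=\lceil(6w)^{1/\gamma}\rceil$, increased to a fixed constant if necessary.

For a seed $x_0$, let $G(x_0)$ consist of $\lceil(wL)^{1/a-1}\rceil$ disjoint copies of $\Gamma(\Phi,x_0,L)$. Its number of agents is polynomial in $w$ and satisfies $(wL)^{1/a}\le N\le2(wL)^{1/a}$. Therefore
$$N^{-a}\le\frac1{wL},\qquad N^b\le2wL^{1-\gamma}\le L/3\le L-2 .$$

Simulate the rule on $G(0)$ for $\lfloor N^b\rfloor$ rounds. For each round and each copy, round the means of the last layer's reports to $\{0,1\}$. Accept if any resulting assignment satisfies $\Phi$. This takes polynomial time and never accepts an unsatisfiable system.

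Suppose that $\Phi$ is $\alpha$-stable with solution $z$, and consider the rule on $G(z)$. With probability at least $1/2$, some round $t\le N^b$ has fewer dissatisfied agents than there are copies. Some copy is then at an $\varepsilon_1$-Nash equilibrium. By Lemma 6.4, its last layer rounds to $z$.

The games $G(0)$ and $G(z)$ differ only in the tables of their first layers, which are at distance at least $L-1$ from the last layers. By locality, the same random strings produce the same last-layer reports in both games up to round $L-2$. The simulation therefore finds $z$ with probability at least $1/2$.

Combining this procedure with Theorem 6.2, and repeating polynomially many times, places every language of $\mathrm{NP}$ in $\mathrm{RP}$. □

By Theorem 4.2 and Markov's inequality, better replies reach the same target in $O(N^a)$ rounds with probability at least $1/2$. The exponent is therefore sharp. The case $a=1$ is that of reaching an $\varepsilon_1$-Nash equilibrium of the whole game.

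## 7. Sensor coverage games.

Chapman et al. [2011] illustrate their methods with sensors that are paid their marginal contribution to the value of observed events. In a *weighted coverage game*, each action observes a set of events, and the objective is the total value of the events observed. An agent is paid the value of the events that it alone observes. The objective is monotone and submodular, but this structure does not improve the rate.

COROLLARY 7.1. *Theorems 5.3, 5.5 and 6.5 hold within the class of weighted coverage games, with the tolerance divided by $2m$, where $m$ is the respective number of actions.*

*Proof.* In each construction, the potential is a constant minus a sum $\sum_\gamma c_\gamma(a_\gamma)$ of non-negative terms on cliques $\gamma$. In Section 5, take the payments forgone on unmatched edges and the shortfalls in the individual payments. The terms can be chosen so that $c_i=\sum_{\gamma\ni i}c_\gamma$ equals $h_i-r_i$, where $h_i\le2$ depends only on the network.

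For each $\gamma$ and each joint action $b$ of its members, create an event of value $c_\gamma(b)/(2m)$. Agent $j\in\gamma$ observes it exactly when $a_j\ne b_j$. The reward of agent $i$ is then
$$\frac1{2m}\sum_{b_i\ne a_i}c_i(b_i,a_{-i})\in[0,1].$$
This differs from $r_i(a)/(2m)$ by a function of $a_{-i}$ alone, so every gap is divided by $2m$. The network is unchanged, and each agent can compute its new table from its old one. A rule for the coverage games thus gives a rule of the same kind for the original games. □

## 8. Conclusions.

Sparse interaction allows almost all agents to approach a best response in a time that is independent of the size of the system. For sufficiently large fixed neighbourhoods and action sets, and a sufficiently small fixed tolerance, the optimal time to satisfy all but a fraction $\delta$ is $\Theta(1/\delta)$. Better replies attain it from noisy observations. Knowledge of the rewards, shared randomness and unlimited local communication improve only the constant. For polynomial-time agents, the same exponent is optimal down to $\delta=1/N$ unless $\mathrm{NP}=\mathrm{RP}$.

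Three questions remain. First, our constants are large, and we have not determined the smallest neighbourhoods and action sets for which the lower bounds hold. Second, the optimal joint dependence on $J$, $m$ and $\varepsilon$ is not settled here. Third, Theorem 6.5 identifies only the exponent, and we do not know whether it can be made tight to a constant factor, as Theorem 5.3 is.
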